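# A Short Convergence Proof for a Preconditioned Descent Algorithm Involving the $p$-Laplacian Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned descent algorithm proposed by González-Andrade for Huber-regularized variational inequalities of the second kind with $p$-Laplacian structure, $1<p<2$. We give a short proof of its global convergence in function spaces. The Wolfe–Powell conditions force the weighted norm of the search direction to zero, and one family of test functions turns this into convergence of the iterates. With no assumption on the iterates, the convergence is weak in $W_0^{1,p}$ and strong in $W_0^{1,r}$ for all $r<p$. Under the embedding assumption of the original theorem, understood with a single constant, it is strong in $W_0^{1,p}$ and in some $W_0^{1,q}$ with $q>p$.

**Keywords.** Variational inequalities · $p$-Laplacian · Wolfe–Powell line search · Lipschitz truncation

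## 1 Introduction

The steady pipe flow of a Herschel–Bulkley material is described by a variational inequality of the second kind, which couples the $p$-Laplacian with the $L^1$-norm of the gradient (see [14]). Shear-thinning materials correspond to $1<p<2$. In this range the operator degenerates for large gradients and is singular for small ones, even after the nonsmooth term has been regularized.

Several methods for such problems solve one linear equation per iteration. In [13], Huang, Li and Liu propose descent algorithms with weighted Laplacian preconditioners in finite element spaces. In [6], the authors analyze steepest descent with a fixed preconditioner in a Hilbert space, and damped Kačanov iterations with uniformly elliptic forms are treated in [12]. In [3], the Kačanov weight is cut off from above and below, and convergence in $W_0^{1,p}$ is obtained by gradually removing the cut-offs.

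In contrast, González-Andrade [8] works in function spaces with the degenerate weight $(\epsilon+|\nabla u_k|)^{p-2}$. The main result there, [8, Th. 14], asserts that the iterates converge to the minimizer of the regularized functional. Its hypotheses are the Wolfe–Powell conditions and an embedding assumption on the weighted spaces. The later papers [9, 10] refer to [8] for convergence, and we know of no other proof.

The argument in [8] goes through twice differentiability of the $p$-energy, slant differentiability of the Huber term, Lipschitz continuity of the derivative, Zoutendijk's angle condition and an abstract theorem for uniformly convex functionals. The Lipschitz property fails for $p<2$ (see Remark 11).

Our proof uses none of these steps and no result of [8]. It consists of two estimates.

- The first measures the search direction in the norm of the preconditioner and shows that it tends to zero. This is the classical computation of Wolfe and Zoutendijk (see [16]) with a Hölder exponent. For descent methods with Hölder derivatives in Banach spaces, see also [11].
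- The second tests the equation for the search direction with Lipschitz truncations of the error. The truncation is due to Acerbi and Fusco [1]. Its use for monotone operators is well established (see [5]), and in [3] it controls the relaxation error. The idea of integrating over the truncation level is taken from Lewis [15].

The statement in [8] specifies neither the topology of the convergence nor the constants in the embedding assumption. We prove convergence with that assumption removed, weakly in $W_0^{1,p}$ and strongly in $W_0^{1,r}$ for $r<p$. The assumption is used only to reach $r\ge p$, and there we read it as an injection with one constant for all iterates. Remark 10 states what is and is not obtained under a weaker reading.

Section 2 fixes the problem and collects the tools. Section 3 recalls the algorithm and proves the main result, Theorem 8. Section 4 contains our conclusions.

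## 2 Problem Statement and Regularization

We begin with the notation. Throughout, $\Omega\subset\mathbb R^N$, $N\geq 2$, is a bounded Lipschitz domain, $1<p<2$, $p'=p/(p-1)$, $f\in L^{p'}(\Omega)$, and $g,\gamma,\epsilon>0$ are fixed. We write $(\cdot,\cdot)$ for the Euclidean scalar product, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $W^{-1,p'}(\Omega)$ with $W_0^{1,p}(\Omega)$.

### 2.1 The Huber-Regularized Problem

The regularization replaces $g|\xi|$ by the function $\psi_\gamma(\xi)$, equal to $\frac\gamma2|\xi|^2$ if $\gamma|\xi|<g$ and to $g|\xi|-\frac{g^2}{2\gamma}$ otherwise. The resulting problem is

$$
\min_{u\in W_0^{1,p}(\Omega)} J_\gamma(u):=\frac1p\int_\Omega|\nabla u|^p\,dx+\int_\Omega\psi_\gamma(\nabla u)\,dx-\int_\Omega fu\,dx .
$$

The functional is continuous, strictly convex and coercive. Hence its sublevel sets are bounded and it has a unique minimizer $u_\gamma$, characterized by $J_\gamma'(u_\gamma)=0$. Its derivative is

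$$
\langle J_\gamma'(u),v\rangle=\int_\Omega (A(\nabla u),\nabla v)\,dx-\int_\Omega fv\,dx=\int_\Omega\big(A(\nabla u)-A(\nabla u_\gamma),\nabla v\big)\,dx, \tag{2.1}
$$

where

$$
A(\xi):=|\xi|^{p-2}\xi+\frac{g\gamma\,\xi}{\max(g,\gamma|\xi|)},\qquad A(0):=0 .
$$

The following bounds are standard.

**Lemma 1.** *There exists $L=L(p,g,\gamma)$ such that, for all $\xi,\eta\in\mathbb R^N$,*

$$
|A(\xi)-A(\eta)|\le L|\xi-\eta|^{p-1}, \tag{2.2}
$$

$$
(A(\xi)-A(\eta),\xi-\eta)\ge(p-1)(\epsilon+|\xi|+|\eta|)^{p-2}|\xi-\eta|^2. \tag{2.3}
$$

*Proof.* Let $\ell=|\xi-\eta|$. At $\zeta\neq0$, the Jacobian of $|\zeta|^{p-2}\zeta$ is symmetric, with eigenvalues between $(p-1)|\zeta|^{p-2}$ and $|\zeta|^{p-2}$. On the segment $[\eta,\xi]$ we have $|\zeta|\le|\xi|+|\eta|$, and the arc length integral of $|\zeta|^{p-2}$ is at most $2\int_0^\ell t^{p-2}dt$. Integrating the Jacobian along the segment gives both bounds for the first term of $A$.

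The second term is the projection of $\gamma\xi$ onto the ball of radius $g$ centered at the origin. Thus it is monotone, and its increment is at most $\min(2g,\gamma\ell)\le(2g)^{2-p}(\gamma\ell)^{p-1}$. ∎

Next, let $b\in L^p(\Omega)$ be positive and let $E\subset\Omega$ be measurable. Hölder's inequality, applied to $|h|^p=(b^{p-2}|h|^2)^{p/2}\,b^{p(2-p)/2}$, yields

$$
\|h\|_{L^p(E)}^2\le\|b\|_p^{2-p}\int_E b^{p-2}|h|^2\,dx . \tag{2.4}
$$

### 2.2 Lipschitz Truncation

We need two classical facts about an arbitrary Sobolev function. Part (a) below is the Hardy–Littlewood maximal theorem [17, Ch. I]. Part (b) is the Acerbi–Fusco truncation [1] with zero boundary values (see [5] and [4, Sec. 3.5]).

**Theorem 2.** *Let $e\in W_0^{1,p}(\Omega)$ be extended by zero, and set*

$$
M(x):=\sup_{\rho>0}\frac1{|B_\rho(x)|}\int_{B_\rho(x)}|\nabla e|\,dy,\qquad x\in\Omega .
$$

*There is a constant $c=c(\Omega,p)$ with the following properties.*

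*(a) $|\nabla e|\le M$ a.e., and $\|M\|_p\le c\|\nabla e\|_p$.*

*(b) For each $\lambda>0$ there is a Lipschitz function $e^\lambda$, vanishing on $\partial\Omega$, such that $|\nabla e^\lambda|\le c\lambda$ a.e. in $\Omega$ and $\nabla e^\lambda=\nabla e$ a.e. in $\{M\le\lambda\}$.*

## 3 The Preconditioned Descent Algorithm

### 3.1 Search Directions and Step Sizes

We first recall the spaces and the algorithm of [8, Sec. 3.1].

**Definition 3.** *For $u\in W_0^{1,p}(\Omega)$, the Hilbert space $H_0^u(\Omega)$ is obtained by completing $\mathcal D(\Omega)$ in the inner product*

$$
(z,v)_{H_0^u}:=\int_\Omega(\epsilon+|\nabla u|)^{p-2}(\nabla z,\nabla v)\,dx .
$$

The weight is at most $\epsilon^{p-2}$. Together with (2.4), this gives

$$
\|z\|_{H_0^u}^2\le\epsilon^{p-2}\|\nabla z\|_2^2,\qquad \|\nabla z\|_p^2\le\big\|\epsilon+|\nabla u|\big\|_p^{2-p}\,\|z\|_{H_0^u}^2 . \tag{3.1}
$$

In particular, a Cauchy sequence for this inner product has a limit $z$ in $W_0^{1,p}(\Omega)$, and its gradients converge to $\nabla z$ in the weighted $L^2$ space. Therefore $H_0^1(\Omega)\subset H_0^u(\Omega)\subset W_0^{1,p}(\Omega)$.

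**Algorithm 4.** *Choose $u_0\in W_0^{1,p}(\Omega)$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\dots$:*

1. *Stop if $J_\gamma'(u_k)=0$.*
2. *Compute $w_k\in H_0^{u_k}(\Omega)$ from*
$$
(w_k,v)_{H_0^{u_k}}=-\langle J_\gamma'(u_k),v\rangle\quad\text{for all }v\in H_0^{u_k}(\Omega). \tag{3.2}
$$
3. *Set $u_{k+1}:=u_k+\alpha_kw_k$, where $\alpha_k>0$ satisfies the Wolfe–Powell conditions*
$$
J_\gamma(u_{k+1})\le J_\gamma(u_k)+\sigma_1\alpha_k\langle J_\gamma'(u_k),w_k\rangle, \tag{3.3a}
$$
$$
\langle J_\gamma'(u_{k+1}),w_k\rangle\ge\sigma_2\langle J_\gamma'(u_k),w_k\rangle. \tag{3.3b}
$$

Equation (3.2) is uniquely solvable by (3.1) and the Riesz theorem. We set

$$
d_k:=\|w_k\|_{H_0^{u_k}},\qquad\text{so that}\qquad\langle J_\gamma'(u_k),w_k\rangle=-d_k^2 .
$$

If the algorithm stops, then $u_k=u_\gamma$, so we suppose that it does not. Then $d_k>0$, because $\mathcal D(\Omega)$ is dense in $W_0^{1,p}(\Omega)$. Steps satisfying (3.3) exist, since $\alpha\mapsto J_\gamma(u_k+\alpha w_k)$ is $C^1$, is bounded below and has negative slope at zero.

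**Assumption 5.** *For some $q\in(p,2)$, the union of the spaces $H_0^{u_k}(\Omega)$ injects boundedly into $W_0^{1,q}(\Omega)$. That is, there is $K$ such that*

$$
\|\nabla z\|_q\le K\|z\|_{H_0^{u_k}}\quad\text{for all }k\text{ and all }z\in H_0^{u_k}(\Omega). \tag{3.4}
$$

This is our reading of [8, Assumption 12]. There it is written as an inclusion, and it is invoked to obtain a Lipschitz constant valid along the whole iteration. For us it serves only to bound the gradients.

**Lemma 6.** *Under Assumption 5, $\{\nabla u_k\}$ is bounded in $L^s(\Omega)$, where $s:=q\,\frac{2-p}{2-q}>q$.*

*Proof.* Let $b:=\epsilon+|\nabla u_k|$ and $\varphi\in\mathcal D(\Omega)$. The functions $y_n=n^{-1}\varphi\cos(nx_1)$ and $z_n=n^{-1}\varphi\sin(nx_1)$ satisfy $|\nabla y_n|^2+|\nabla z_n|^2=\varphi^2+n^{-2}|\nabla\varphi|^2$. Applying (3.4) to both and letting $n\to\infty$, we obtain

$$
\|\varphi\|_q\le2K\Big(\int_\Omega b^{p-2}\varphi^2\,dx\Big)^{1/2}.
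$$

Both sides are continuous on $L^2(\Omega)$, so we may take $\varphi=b^{s/q}\mathbf 1_{\{b\le t\}}$ for any $t>0$. Since $p-2+2s/q=s$, the finite number $I=\int_{\{b\le t\}}b^s\,dx$ satisfies $I^{1/q}\le2KI^{1/2}$. Thus $I\le(2K)^{2q/(2-q)}$, and we let $t\to\infty$. ∎

### 3.2 Global Convergence

From now on, $C$ denotes constants independent of $k$ and of the truncation level.

**Proposition 7.** *The sequence $\{u_k\}$ generated by Algorithm 4 is bounded in $W_0^{1,p}(\Omega)$, and $d_k\to0$.*

*Proof.* By (3.3a), $\sigma_1\alpha_kd_k^2\le J_\gamma(u_k)-J_\gamma(u_{k+1})$. Hence the values $J_\gamma(u_k)$ decrease to a finite limit, $\{u_k\}$ is bounded, and $\alpha_kd_k^2\to0$. Further, (3.1) gives $\|\nabla w_k\|_p\le Cd_k$. Now (3.3b) and (2.2) yield

$$
(1-\sigma_2)d_k^2\le\langle J_\gamma'(u_{k+1})-J_\gamma'(u_k),w_k\rangle\le L\alpha_k^{p-1}\|\nabla w_k\|_p^p\le C\alpha_k^{p-1}d_k^p .
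$$

Multiplying by $d_k^{p-2}$, we conclude that $d_k^p\le C(\alpha_kd_k^2)^{p-1}\to0$. ∎

**Theorem 8.** *Let $\{u_k\}$ be generated by Algorithm 4 from any $u_0\in W_0^{1,p}(\Omega)$.*

*(i) The sequence converges to the unique minimizer $u_\gamma$ of $J_\gamma$, weakly in $W_0^{1,p}(\Omega)$ and strongly in $W_0^{1,r}(\Omega)$ for every $1\le r<p$.*

*(ii) If Assumption 5 holds, the convergence is strong in $W_0^{1,q}(\Omega)$, and hence in $W_0^{1,p}(\Omega)$.*

*Proof.* Fix $k$ so large that $d_k<1$. Put

$$
e:=u_k-u_\gamma,\qquad B:=A(\nabla u_k)-A(\nabla u_\gamma),\qquad\Lambda:=d_k^{-1/2},
$$

and let $M$ and $e^\lambda$ be as in Theorem 2. Then $\|M\|_p\le C$. Lemma 1 gives $|B|\le LM^{p-1}$ and $(B,\nabla e)\ge0$ a.e. Moreover, (2.3) and (2.4) with $b=\epsilon+|\nabla u_k|+|\nabla u_\gamma|$ imply that

$$
\|\nabla e\|_{L^p(E)}^2\le C\int_E(B,\nabla e)\,dx\quad\text{for every measurable }E\subset\Omega. \tag{3.5}
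$$

Since $e^\lambda\in H_0^1(\Omega)$, it is an admissible test function in (3.2). By (2.1) and (3.1),

$$
\int_\Omega(B,\nabla e^\lambda)\,dx=-(w_k,e^\lambda)_{H_0^{u_k}}\le Cd_k\|\nabla e^\lambda\|_2\le C\lambda d_k .
$$

We split the integral on the left over $\{M\le\lambda\}$ and $\{M>\lambda\}$. For $\lambda\ge\Lambda$, this gives

$$
\int_{\{M\le\Lambda\}}(B,\nabla e)\,dx\le\int_{\{M\le\lambda\}}(B,\nabla e)\,dx\le C\lambda\Big(d_k+\int_{\{M>\lambda\}}M^{p-1}dx\Big).
$$

Next, we divide by $\lambda$ and integrate over $\Lambda<\lambda<\Lambda^2$. Fubini's theorem and $\Lambda^2d_k=1$ yield

$$
\log\Lambda\int_{\{M\le\Lambda\}}(B,\nabla e)\,dx\le C\Big(\Lambda^2d_k+\int_\Omega M^p\,dx\Big)\le C .
$$

On $\{M\le\Lambda\}$ we now use (3.5), and on $\{M>\Lambda\}$ we use $|\nabla e|\le\Lambda^{1-p}M^p$. Consequently,

$$
\|\nabla(u_k-u_\gamma)\|_1\le C(\log\Lambda)^{-1/2}+C\Lambda^{1-p}.
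$$

The right-hand side tends to zero as $k\to\infty$, by Proposition 7.

Finally, a sequence that tends to zero in $L^1$ and is bounded in $L^t$, $1<t<\infty$, tends to zero weakly in $L^t$. By Hölder's inequality, it also tends to zero strongly in $L^r$ for $1\le r<t$. Taking $t=p$ proves (i). Under Assumption 5, Lemma 6 and Fatou's lemma show that $\nabla u_\gamma\in L^s(\Omega)$, so we may take $t=s>q$. This proves (ii). ∎

### 3.3 Regular Iterates

The proof of the main theorem is complete. We add a second condition for strong convergence in $W_0^{1,p}(\Omega)$, which needs neither Assumption 5 nor Theorem 2. The argument tests essentially with the error itself, as is done for uniformly elliptic weights in [3].

**Proposition 9.** *If $u_k\in H_0^{u_k}(\Omega)$ for all $k$, then $u_k\to u_\gamma$ strongly in $W_0^{1,p}(\Omega)$.*

*Proof.* Let $\varphi\in\mathcal D(\Omega)$. We use (3.5) with $E=\Omega$ and test (3.2) with $u_k-\varphi$. Since $\{J_\gamma'(u_k)\}$ is bounded in $W^{-1,p'}(\Omega)$ by (2.1) and (2.2), we get

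$$
\|\nabla(u_k-u_\gamma)\|_p^2\le C\langle J_\gamma'(u_k),u_k-u_\gamma\rangle\le Cd_k\|u_k-\varphi\|_{H_0^{u_k}}+C\|\nabla(\varphi-u_\gamma)\|_p ,
$$

with $C$ independent of $\varphi$. The first term on the right tends to zero, by Proposition 7, (3.1) and the bound $\|u_k\|_{H_0^{u_k}}^2\le\|\nabla u_k\|_p^p$. The second can be made arbitrarily small by the choice of $\varphi$. ∎

**Remark 10.** Proposition 9 applies in the following two cases.

(a) Let $\Omega\subset\mathbb R^2$ be of class $C^2$ and let $\nabla u_0$ be Hölder continuous on $\overline\Omega$. This includes the initialization $-\Delta u_0=f$ used in [8]. Since $p'>2$, $f$ is the divergence of a Hölder continuous field. If $\nabla u_k$ is Hölder continuous, then (3.2) is a uniformly elliptic Dirichlet problem with Hölder coefficient, whose right-hand side is the divergence of a Hölder field. The solution of such a problem has a Hölder continuous gradient on $\overline\Omega$ [7, Th. 8.34]. By induction, $u_k\in H_0^1(\Omega)\subset H_0^{u_k}(\Omega)$ for all $k$.

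(b) Suppose only that $H_0^{u_k}(\Omega)\subset W_0^{1,q}(\Omega)$ as sets for all $k$, with $4/(4-p)\le q<2$. The closed graph theorem gives (3.4) with a constant depending on $k$. The proof of Lemma 6 then gives $\nabla u_k\in L^s(\Omega)$ with $s\ge2$, so again $u_k\in H_0^1(\Omega)$.

One case is left open: rough iterates for which the inclusions hold only with $q<4/(4-p)$ and with unbounded constants. There we prove the convergence in Theorem 8(i), but we do not prove convergence in the norm of $W_0^{1,p}(\Omega)$.

**Remark 11.** Two apparent shortcuts are not available.

First, $J_\gamma'$ is not Lipschitz continuous, contrary to what is used in [8, Prop. 13]. For $0\ne v\in\mathcal D(\Omega)$ and $t>0$ we have $\langle J_\gamma'(tv)-J_\gamma'(0),v\rangle\ge t^{p-1}\|\nabla v\|_p^p$, which is not $O(t)$ as $t\to0$.

Second, $u$ need not belong to $H_0^u(\Omega)$, although its weighted norm is finite. The construction in [2], with $\Omega=(-1,1)^2$ and parameter $p_0\in(p,2)$, provides $u\in W_0^{1,p}(\Omega)$ and a divergence-free field $\mathbf b\in L^2(\Omega)^2$ such that $\nabla u$ is bounded on $\{\mathbf b\ne0\}$ and $\int_\Omega(\mathbf b,\nabla u)\,dx\ne0$. The functional $z\mapsto\int_\Omega(\mathbf b,\nabla z)\,dx$ is continuous in the weighted norm. It therefore vanishes on $H_0^u(\Omega)$, but not at $u$. This is why the error is truncated in the proof of Theorem 8.

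## 4 Conclusions

We derived the global convergence of the preconditioned descent algorithm of [8], for $1<p<2$, from two estimates. The line search gives $d_k\to0$, and testing with truncations of the error gives $\|\nabla(u_k-u_\gamma)\|_1\le C|\log d_k|^{-1/2}$ for large $k$. Only the Hölder continuity and the monotonicity of $A$ are used, and the embedding assumption affects only the norm in which the iterates converge. It remains to be seen whether the convergence is strong in $W_0^{1,p}(\Omega)$ for every initial point, with no condition on the iterates.
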